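\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{dfn}{Definition}
\newtheorem{thm}[dfn]{Theorem}
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{cor}[dfn]{Corollary}
\newtheorem{rem}[dfn]{Remark}
\newtheorem{prob}{Problem}
\newtheorem{example}{Example}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Identification in networks of dynamic systems under weak confounding: what causality can and cannot add}
\author{Claude}
\date{Autonomous unpublished manuscript}

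\begin{document}
\maketitle

\begin{abstract}
A transfer function in a linear network is usually identified from passive data by combining a graph with the causality of the dynamics. This article studies what remains identifiable when the graph omits confounders that give the noises a coherence below $\gamma$. Networks are rational and stable, with scalar nodes. For every graph, set of hidden nodes and $\gamma\in(0,1)$, the responses at one frequency that are compatible with the measured spectrum form entire connected components of the solution set of a static problem. Causality and known delays can only choose among these components. For generic networks, a rank test then separates two cases, valid at all but finitely many frequencies. Either the transfer function is within $O(\gamma)$ of a root of a polynomial equation in the spectrum, or it has a continuum of possible values that persists as $\gamma\to0$. The classical two-node feedback loop falls in the second case. When all nodes are measured and the transfer functions are strictly causal with bounded gain, the effect is quantified sharply. Apart from exceptional thresholds, the largest fraction of frequencies with error above a threshold is $\exp(-(\pi\Delta+o(1))/\gamma)$, where $\Delta$ is a geodesic distance in the static problem.
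\end{abstract}

\section*{Introduction}

Power grids, gene circuits and markets are usually observed while they operate, with no probing signal. To identify a transfer function in such a network, experiments are replaced by two kinds of prior knowledge. One is a graph, which lists the possible links and common causes. The other is causality, often supplemented by known delays. The graph is the weaker assumption, because two noise sources are seldom exactly independent.

Existing methods use this knowledge in two ways. In a first family, causality is essential. It includes the direct and joint input-output methods of closed-loop identification \cite{GLS,AG}, Granger's approach \cite{Gra}, their extensions to networks \cite{VDHB}, and blind reconstruction by spectral factorization \cite{HYG}. A second family works one frequency at a time. The single door criterion of Materassi and Salapaka \cite{MS} expresses a transfer function as an entry of a non-causal Wiener filter. Their revolving door criterion gives a quadratic equation for a transfer function in a loop, and causality serves only to discard a root. The frequency-domain half-trek criteria of \cite{RWGR}, which build on \cite{FDD}, also belong to this family.

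Robustness to an uncertain graph is a stated aim of \cite{MS}, whose criteria remain valid when a listed edge is absent. Likewise, \cite{RV} allows correlated noises when the pattern of correlation is known. This article considers the opposite error: a weak confounder is present but not listed. The measured spectrum is assumed to be known exactly, so the resulting bias does not decrease with more data.

There are three main results.
\begin{enumerate}
\item For any graph and any set of measured nodes, the values at a given frequency that can be reached by deforming a compatible network form exactly one connected component of a static solution set (Theorem~\ref{thm:main}). In a two-node loop with no prior gain bound, the plant can take any complex value at any non-real frequency, however weak the confounder.
\item For generic networks, a transfer function is robustly determined up to finitely many values, at all but finitely many frequencies, if and only if it satisfies a polynomial equation in the spectrum (Theorem~\ref{thm:dich}). In this sense the strategy of the revolving door, an equation followed by the choice of a causal root, covers everything that can be identified robustly. The condition is a rank test, which we evaluate for three classes of graphs (Theorem~\ref{thm:graphs}).
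\item For fully measured, strictly causal networks with bounded gains, the root mean square error is $O(\gamma)$, and a fixed peak error requires order proportional to $1/\gamma$. We determine the exact exponential rate of the bandwidth that such an error can occupy (Theorem~\ref{thm:law}).
\end{enumerate}

Sensitivity to weak confounding is well studied in static models \cite{Fis,CKCPB}. Bias expressions for closed-loop identification appear in \cite{FL}, and Sims \cite{Sim} showed that a good mean square fit does not control long-run gains. The closest earlier results are the discontinuity of spectral factorization in the uniform norm \cite{And,JP} and the order-dependent gain-phase bounds of \cite{AGr}. They concern the spectral factor. They do not say which transfer functions of a network inherit the discontinuity, and many do not. Our constructions use Bode's gain-phase relation \cite{Bod} and the idea of steering an analytic function near a peak point \cite{Rud,Glo}. The matching upper bound uses Zygmund's inequality \cite{Zyg}.

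Section~\ref{sec:pre} recalls the tools. Sections~\ref{sec:model} and~\ref{sec:prob} define the models and the problems. Section~\ref{sec:manip} shows how to modify a network near one frequency, and Section~\ref{sec:main} derives the reduction to a static problem. Section~\ref{sec:id} treats individual transfer functions. The longest proof is in the Appendix.

\section*{Notation and basic definitions}
\begin{itemize}
\item $\T$: the unit circle, with normalized Lebesgue measure $|\cdot|$. Its points are called frequencies.
\item $\E=\{|z|\ge1\}\cup\{\infty\}$, with distances measured in the coordinate $1/z$.
\item A rational function is \emph{causal} if it has no pole in $\E$, so stability is included. It is \emph{strictly causal} if it also vanishes at $\infty$. Its \emph{order} is its degree.
\item $H^\infty$: the bounded analytic functions on $\{|z|>1\}\cup\{\infty\}$, identified with their boundary values.
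\item $f^\#(z)=\overline{f(\bar z)}$, entry by entry.
\item $\|X\|$, $\diag X$, $\off X$: the spectral norm, the diagonal part and the off-diagonal part of a matrix.
\end{itemize}

\section{Preliminaries}\label{sec:pre}

\subsection{Algebraic facts}
Two points in the same connected component of a semialgebraic set are joined in that set by a semialgebraic path \cite[Ch.~2]{BCR}. Such a path has piecewise monotone coordinates, so it has a Lipschitz parametrization. We also use the Jacobian criterion: in characteristic zero, the transcendence degree of a family of rational functions is the generic rank of their Jacobian.

\subsection{Conjugate functions and Hankel matrices}
Let $v$ be a real function on $\T$ with $|v|\le\eta$, and let $\tilde v$ be its conjugate function. Zygmund's inequality \cite[Ch.~VII, \S2]{Zyg} states that
\begin{equation}\label{eq:zyg}
\int_\T e^{\lambda|\tilde v|}\le \frac{2}{\cos\lambda\eta}\qquad(0\le\lambda\eta<\pi/2).
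\end{equation}
The next bound is also standard \cite{BD}.

\begin{lem}\label{lem:hankel}
Let $g=\sum_{k\ge0}g_kz^{-k}$ be causal of order $r$. Suppose that a function of modulus at most $\eta$ on $\T$ has coefficient $g_k$ at $z^{-k}$ for every $k\ge1$. Then $\sum_{k\ge1}|g_k|\le2r\eta$.
\end{lem}
\begin{proof}
The matrix $(g_{k+l-1})_{k,l\ge1}$ has norm at most $\eta$ and rank at most $r$. Its nuclear norm is thus at most $r\eta$. This bounds the sum of the moduli on the diagonal, and also on the first superdiagonal.
\end{proof}

\section{Networks with weak confounding and their static counterparts}\label{sec:model}

Fix a directed graph $G$ on $\{1,\dots,n\}$ without self-loops, a nonempty set $O$ of measured nodes, and a gain bound $\beta\in(0,\infty]$. Let $\C^G$ be the space of matrices $Q$ with $Q_{ji}=0$ unless $i\to j$ is an edge. Define
\[
\cD=\{Q\in\C^G:\ \det(I-Q)\ne0,\ |Q_{kl}|<\beta\text{ for all }k,l\}.
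\]
For $Q\in\cD$, let $T=(I-Q)^{-1}$, and let $T_O$ consist of the rows of $T$ indexed by $O$.

\begin{dfn}[Networks]
A \emph{network} is a model $y=Q(z)y+e$ in which $Q$ is real-rational and causal, $Q(z)\in\cD$ for all $z\in\E$, and $e$ has a real-rational spectral density $\Omega$ that is finite and positive definite on $\T$. Its \emph{measured spectrum} is $T_O\Omega T_O^*$. Following \cite{MS}, we call it a Linear Dynamic Influence Model (LDIM) if $\Omega$ is diagonal.
\end{dfn}

\begin{dfn}[Coherence]
For $\Omega\succ0$ and $D=\diag\Omega$, let $\kappa(\Omega)=\|D^{-1/2}\Omega D^{-1/2}-I\|$.
\end{dfn}

For two signals, $\kappa$ is the modulus of the usual coherency. Throughout, $0<\gamma<1$. The condition $\kappa(\Omega)<\gamma$ is equivalent to
\begin{equation}\label{eq:lmi}
(1-\gamma)\diag\Omega\prec\Omega\prec(1+\gamma)\diag\Omega,
\end{equation}
which is convex in $\Omega$. Weak omitted confounders and weak omitted links both produce a small coherence. Conversely, if \eqref{eq:lmi} holds on $\T$, a spectral factor of $\Omega-(1-\gamma)\diag\Omega$ realizes $\Omega$ with hidden confounders that carry a fraction $\gamma$ of each noise power.

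Fix a nominal LDIM $(Q^\circ,D^\circ)$, and let $\Phi$ be its measured spectrum.

\begin{dfn}[Compatible networks, static sets and fibers]
The set $\cM_\gamma$ consists of those $Q$ for which some network $(Q,\Omega)$ has measured spectrum $\Phi$ and satisfies $\kappa(\Omega)<\gamma$ on $\T$. It carries the uniform norm. For $\zeta\in\T$, the \emph{static set} and the \emph{fiber} are the sets of constant matrices
\begin{align*}
\cS_\gamma(\zeta)&=\{Q\in\cD:\ T_O\Omega T_O^*=\Phi(\zeta)\text{ for some }\Omega\succ0\text{ with }\kappa(\Omega)<\gamma\},\\
\cF(\zeta)&=\{(Q,D):\ Q\in\cD,\ D\succ0\text{ diagonal},\ T_ODT_O^*=\Phi(\zeta)\}.
\end{align*}
\end{dfn}
The last two sets involve one frequency only and make no reference to causality.

\section{Problem formulations: compatible responses and robustness of a transfer function}\label{sec:prob}

No second-order statistic of the measurements distinguishes the members of $\cM_\gamma$. Their spread is therefore a lower bound on the uncertainty of any method that uses such statistics.

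\begin{prob}[Compatible responses]\label{p1}
Describe the set $\{Q(\zeta):Q\in\cM_\gamma\}$. How much smaller than $\cS_\gamma(\zeta)$ do causality and known delays make it?
\end{prob}

\begin{prob}[Robustness]\label{p2}
Given an edge $i\to j$, decide whether the uncertainty on the frequency response $Q_{ji}$ vanishes as $\gamma\to0$. If it does not, determine how many frequencies can be affected at once.
\end{prob}

Individual frequencies matter in applications. The value at $z=1$ is the steady-state gain, and an error at a single frequency can invalidate a stability certificate.

\section{Manipulating a network near one frequency}\label{sec:manip}

The first lemma removes the noise spectrum from the problem.

\begin{lem}\label{lem:point}
The set $\{(\zeta,Q):Q\in\cS_\gamma(\zeta)\}$ is open in $\T\times\C^G$ and invariant under complex conjugation. A real-rational causal $Q$ with $Q(\E)\subset\cD$ belongs to $\cM_\gamma$ if and only if $Q(\zeta)\in\cS_\gamma(\zeta)$ for every $\zeta\in\T$.
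\end{lem}
\begin{proof}
Let $R$ consist of the columns of $I-Q$ indexed by $O$, so that $T_OR=I$. For any Hermitian $\Omega$, the corrected matrix
\begin{equation}\label{eq:corr}
\hat\Omega=\Omega+R\,\big(\Phi(\zeta)-T_O\Omega T_O^*\big)R^*
\end{equation}
satisfies $T_O\hat\Omega T_O^*=\Phi(\zeta)$. It depends smoothly on $(\zeta,Q,\Omega)$, and it equals $\Omega$ if $\Omega$ already satisfies this equation. This proves openness. Invariance follows from $\Phi(\bar\zeta)=\overline{\Phi(\zeta)}$.

Suppose that $Q(\zeta)\in\cS_\gamma(\zeta)$ for every $\zeta$. Formula \eqref{eq:corr} gives continuous local choices of an admissible $\Omega(\zeta)$. The admissible matrices form a convex set by \eqref{eq:lmi}, so a partition of unity gives a continuous choice on $\T$. Averaging with $\overline{\Omega(\bar\zeta)}$ makes its Fourier coefficients real. Replace it by a Fej\'er mean of high order and apply \eqref{eq:corr}. The result is real-rational, reproduces $\Phi$ exactly, and satisfies \eqref{eq:lmi}. The converse is immediate.
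\end{proof}

The modifications are sums of first-order lags. For $\zeta\in\T$ and $a>0$, put
\[
s=1-\zeta/z,\qquad \psi_a=\frac{a}{a+s}.
\]
Since $\re s\ge0$ on $\E$, the function $\psi_a$ is causal, and on $\E$
\begin{equation}\label{eq:lag}
|\psi_a|\le\min(1,a/|s|),\qquad|1-\psi_a|\le\min(1,|s|/a).
\end{equation}

\begin{lem}[Staircase lemma]\label{lem:stair}
Let $Q$ be real-rational and causal with values in $\C^G$. Let $\zeta\in\T$, $m\ge1$ and $h>0$. Let $p_0=Q(\zeta),p_1,\dots,p_N\in\C^G$ satisfy $\|p_k-p_{k-1}\|\le h$, with all $p_k$ real if $\zeta=\pm1$. There is a real-rational causal $Q'$ with values in $\C^G$ such that:
\begin{enumerate}
\item $Q'(\zeta)=p_N$ and $Q'-Q=O(z^{-m})$ at $\infty$;
\item every entry of $Q'-Q$ has order at most $2N+m+1$;
\item every point $(z,Q'(z))$, $z\in\E$, is within $5h$, in each of the two coordinates, of a point of
\[
\{(z,Q(z)):z\in\E\}\cup\{(\zeta,p_k),(\bar\zeta,\bar p_k):0\le k\le N\}.
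\]
\end{enumerate}
For fixed $Q,\zeta,m,N,h$, the function $Q'$ depends continuously on the $p_k$, and it equals $Q$ when they all coincide.
\end{lem}
\begin{proof}
For small $a>0$, let $a_k=2^{-k}a$ and
\[
u=\sum_{k=1}^N(p_k-p_{k-1})\psi_{a_k}.
\]
Then $u(\zeta)=p_N-p_0$ and $\|u\|\le\min(Nh,ha/|s|)$. Let $k(z)$ be the number of indices with $a_k\ge|s|$. By \eqref{eq:lag},
\begin{equation}\label{eq:stair}
\|p_0+u(z)-p_{k(z)}\|\le h\sum_{k\le k(z)}\frac{|s|}{a_k}+h\sum_{k>k(z)}\frac{a_k}{|s|}\le4h.
\end{equation}
If $\zeta=\pm1$, set $Q'=Q+(\zeta/z)^mu$. Otherwise set
\[
Q'=Q+\ell u+(\ell u)^\#,\qquad \ell(z)=\Big(\frac\zeta z\Big)^m\frac{1-\bar\zeta/z}{1-\bar\zeta/\zeta}.
\]
Since $\ell(\zeta)=1$ and $\ell(\bar\zeta)=0$, properties 1) and 2) hold.

Let $a\to0$. Outside the region $|s|\le\sqrt a$ and its conjugate, $Q'-Q\to0$ uniformly. In that region, $z\to\zeta$ and $Q'=p_0+u+o(1)$. These limits are uniform in the $p_k$. By \eqref{eq:stair} and conjugate symmetry, one small $a$ gives 3) for all choices of the $p_k$.
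\end{proof}

\section{Relation between the dynamic problem and the static problem}\label{sec:main}

The following theorem answers Problem~\ref{p1} up to the choice of components. Note that $Q'-Q=O(z^{-m})$ means that the first $m$ impulse response coefficients agree. Thus any knowledge of finite delays is respected.

\begin{thm}[Causality only selects components]\label{thm:main}
Let $G$, $O$, $\beta$ and $\gamma$ be arbitrary. Let $Q\in\cM_\gamma$ and $\zeta\in\T$. Let $\mathcal C$ be the connected component of $Q(\zeta)$ in $\cS_\gamma(\zeta)$, or in the set of real points of $\cS_\gamma(\zeta)$ if $\zeta=\pm1$. Then
\[
\{Q'(\zeta):\ Q'\text{ is joined to }Q\text{ by a path in }\cM_\gamma\}=\mathcal C .
\]
For any $m$, the same holds if $Q'-Q=O(z^{-m})$ is required along the path. In particular, the set of compatible responses at $\zeta$ is a union of such components.
\end{thm}
\begin{proof}
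The inclusion in $\mathcal C$ follows from the continuity of evaluation at $\zeta$.

By Lemma~\ref{lem:point}, $\mathcal C$ is open in $\C^G$, or in its real points. So any point of $\mathcal C$ is the end of a path $p:[0,1]\to\mathcal C$ with $p(0)=Q(\zeta)$. By the same lemma, the set
\[
\cU=\{(z,X)\in\E\times\cD:\ X\in\cS_\gamma(z)\text{ if }z\in\T\}
\]
is open in $\E\times\C^G$ and contains the compact set
\[
\Gamma=\{(z,Q(z)):z\in\E\}\cup\{(\zeta,p(t)),(\bar\zeta,\overline{p(t)}):0\le t\le1\}.
\]
Choose $h$ so that the closed $5h$-neighborhood of $\Gamma$ lies in $\cU$. Choose $N$ so that $\|p(t)-p(t')\|\le h$ whenever $|t-t'|\le1/N$. For $t\in[0,1]$, apply Lemma~\ref{lem:stair} to the points $p_k=p(tk/N)$. This gives a continuous family $Q_t$ with $Q_0=Q$, $Q_t(\zeta)=p(t)$ and $Q_t-Q=O(z^{-m})$. The graph of $Q_t$ lies in $\cU$, so $Q_t\in\cM_\gamma$ by Lemma~\ref{lem:point}.
\end{proof}

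A path in the fiber lies in the static set for every $\gamma$. This gives an ambiguity that does not shrink with $\gamma$.

\begin{cor}\label{cor:fiber}
Let $(Q_1,D_1)$ lie in the component of $(Q^\circ(\zeta),D^\circ(\zeta))$ in $\cF(\zeta)$, or in the real points of $\cF(\zeta)$ if $\zeta=\pm1$. For every $m$ there is a constant $C$ with the following property. For every $\gamma$, some $Q\in\cM_\gamma$ satisfies $Q(\zeta)=Q_1$ and $Q-Q^\circ=O(z^{-m})$, and has entries of order at most $C/\gamma$.
\end{cor}
\begin{proof}
The fiber is semialgebraic, so the two points are joined by a Lipschitz path $(p(t),D(t))$. Form $\Gamma$ as above with $Q=Q^\circ$. Every point of $\Gamma$ over $\T$ reproduces $\Phi$ with a positive diagonal $D$ from a fixed compact set. A point of $\T\times\C^G$ within $5h$ of $\Gamma$ is within $O(h)$ of such a point. Applying \eqref{eq:corr} to the corresponding $D$ gives coherence $O(h)$. The preceding proof therefore works with $h=c\gamma$, for a fixed $c>0$, and with $N=O(1/\gamma)$.
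\end{proof}

\begin{rem}
Both proofs remain valid if $\cD$ is replaced by a conjugation-invariant open semialgebraic subset. For instance, all principal minors of $I-Q$ may be required to be nonzero, which is the causal well-posedness of \cite{MS}.
\end{rem}

\begin{example}[The classical feedback loop]\label{ex:loop}
Let $G$ be $1\rightleftarrows2$, with both nodes measured and $\beta=\infty$. A strictly causal LDIM on this graph is determined by its spectrum. Write $q=Q_{21}$ for the plant and $c=Q_{12}$ for the feedback path. The fiber is given by
\[
c=\frac{\Phi_{12}-\bar q\,\Phi_{11}}{\Phi_{22}-\bar q\,\Phi_{21}},
\]
where $q$ ranges over $\C$ with at most one point $q_*$ removed. Hence the fiber is connected. If $q_*$ exists, $\cS_\gamma(\zeta)$ also contains all $(q,c)$ with $q$ near $q_*$ and $|c|$ large, and this connected set meets the fiber.

By Theorem~\ref{thm:main}, for every nominal loop, every $\gamma$ and every $\zeta\ne\pm1$, \emph{every complex number is a compatible value of $Q_{21}(\zeta)$}. Given any nonzero controller $K$, choose such a $\zeta$ with $K(\zeta)$ finite and nonzero, and take $Q_{21}(\zeta)=1/K(\zeta)$. Then $1-KQ_{21}$ vanishes on $\T$. So the data cannot certify that $K$ stabilizes the plant.
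\end{example}

\begin{example}[Two uncorrelated white signals]\label{ex:white}
In Example~\ref{ex:loop}, let $Q^\circ=0$ and $\Phi=I$. For $b>0$ and $N>12b$, put $Q_{21}=g$ and $Q_{12}=-g$, where
\[
g(z)=\frac bN\sum_{k=1}^N\frac{2^{-k}}{z-1+2^{-k}}.
\]
On $\T$, with $x=|z-1|$, the $k$th summand has imaginary part of modulus at most $\min(2^kx,2^{1-k}/x)$. Summing gives $|\im g|\le6b/N$ on $\T$, and hence on $\E$. So $\det(I-Q)=1+g^2$ does not vanish on $\E$. The noise spectrum $(I-Q)(I-Q)^*$ has coherence $2|\im g|/(1+|g|^2)\le12b/N$. The outputs are exactly white and uncorrelated, yet the plant has steady-state gain $b$.
\end{example}

\section{Robust identification of individual transfer functions}\label{sec:id}

\subsection{A dichotomy for arbitrary graphs}

Consider $\varphi(Q,D)=T_ODT_O^*$ as a rational map on the real vector space $\C^G\times\mathbb R^n$.

\begin{dfn}
The edge $i\to j$ is \emph{algebraic} if the Jacobians of $\varphi$ and of $(\varphi,Q_{ji})$ have the same generic rank. Otherwise it is \emph{transcendental}.
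\end{dfn}

The type of an edge depends only on $G$ and $O$. With probability one, it is found by comparing the two ranks at a random point.

\begin{thm}[Polynomial equations are necessary for robustness]\label{thm:dich}
Fix $G$, $O$ and an edge $i\to j$. For every nominal LDIM in a set that is open and dense in the uniform norm, there is a finite set $Z\subset\T$ such that the following holds.
\begin{enumerate}
\item Suppose the edge is transcendental, and let $\zeta\notin Z$. There is a nonconstant arc in $\C$ through $Q^\circ_{ji}(\zeta)$ that is contained in
$\{Q_{ji}(\zeta):Q\in\cM_\gamma,\ Q-Q^\circ=O(z^{-m})\}$
for every $\gamma$ and every $m$.
\item Suppose the edge is algebraic. There is a polynomial $P(q,X)$, depending only on $G$, $O$ and the edge, such that $P(Q^\circ_{ji},\Phi)=0$ and $P(\cdot,\Phi(\zeta))$ is nonzero with simple roots for $\zeta\notin Z$. For every compact $J\subset\T\setminus Z$ there is $C$ such that, for small $\gamma$, all $Q\in\cM_\gamma$ and all $\zeta\in J$, the value $Q_{ji}(\zeta)$ is within $C\gamma$ of one of these roots.
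\item In case 2), suppose also that $\beta<\infty$ and that $Q^\circ_{ji}$ is the only $q\in H^\infty$ with $P(q,\Phi)=0$ almost everywhere. Then $|Q_{ji}-Q^\circ_{ji}|\le C\gamma$ on $J$ for small $\gamma$ and all $Q\in\cM_\gamma$.
\end{enumerate}
The set of nominal models is also dense among the LDIMs with any prescribed finite delays.
\end{thm}
\begin{proof}
We first define a nonzero rational function $\delta(Q,D)$, finite wherever $I-Q$ is invertible.

In the transcendental case, let $\delta$ be the product of two minors that witness the two generic ranks.

In the algebraic case, the Jacobian criterion shows that $Q_{ji}$ is algebraic over the field generated over $\C$ by the entries of $\varphi$. This field contains their real and imaginary parts, because $\varphi$ is Hermitian. Clear denominators in the minimal polynomial to obtain $P$ with
\begin{equation}\label{eq:P}
P(Q_{ji},\varphi(Q,D))=0
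\end{equation}
identically. Let $\delta$ be the product of the leading coefficient and the discriminant of $P(\cdot,\varphi)$.

Consider the nominal models for which $\delta(Q^\circ(\zeta),D^\circ(\zeta))\ne0$ at some $\zeta$. They form an open set. It is dense because, at a non-real frequency, the perturbations $z^{-m}(c_0+c_1z^{-1})$ of $Q^\circ$ with real $c_0,c_1\in\C^G$, together with constant perturbations of $D^\circ$, fill a neighborhood in $\C^G\times\mathbb R^n$. Large $m$ preserves any prescribed delays. For such a model, $\delta(Q^\circ(\zeta),D^\circ(\zeta))$ is a nonzero rational function of $\zeta\in\T$. Let $Z$ consist of its zeros and $\pm1$.

1) By the constant rank theorem, $\cF(\zeta)$ is a manifold near the nominal point, with tangent space $\ker d\varphi$. The differential of $Q_{ji}$ is nonzero on this space. Apply Corollary~\ref{cor:fiber} to a curve along which $Q_{ji}$ varies.

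2) Let $Q\in\cM_\gamma$ have noise spectrum $\Omega$, and put $X=\varphi(Q(\zeta),\diag\Omega(\zeta))$. By \eqref{eq:lmi},
\[
(1+\gamma)^{-1}\Phi(\zeta)\preceq X\preceq(1-\gamma)^{-1}\Phi(\zeta).
\]
By \eqref{eq:P}, $Q_{ji}(\zeta)$ is a root of $P(\cdot,X)$. On $J$, the leading coefficient and the discriminant of $P(\cdot,\Phi)$ are bounded away from zero. So the roots move by $O(\gamma)$.

3) On each open arc of $\T\setminus Z$, the roots form distinct continuous branches. Let $\gamma_\nu\to0$ and $Q^\nu\in\cM_{\gamma_\nu}$. By 2) and continuity, on any compact subarc $Q^\nu_{ji}$ eventually stays within $O(\gamma_\nu)$ of a single branch. Pass to any subsequence along which the branch followed at the midpoint of each arc is fixed. It converges boundedly and almost everywhere to a solution of $P(q,\Phi)=0$. The limit is in $H^\infty$, so it is $Q^\circ_{ji}$. Hence only the nominal branch is followed when $\gamma$ is small.
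\end{proof}

The single door and revolving door criteria of \cite{MS} provide equations of the form \eqref{eq:P}, of degrees one and two. By part 1), for generic networks no use of causality makes a transfer function robust when there is no such equation.

\subsection{Graphical cases}

Call $G$ \emph{bidirectional} if $j\to i$ is an edge whenever $i\to j$ is. We then regard it as an undirected graph. The two transfer functions on each link remain unrelated. Part 1) below adapts an argument of \cite{ADDOW} for real static models.

\begin{thm}\label{thm:graphs}
\leavevmode
\begin{enumerate}
\item If all nodes are measured and $G$ has no cycle of length two, every edge is algebraic.
\item If $i\rightleftarrows j$ and these two nodes have the same other parents, then $i\to j$ is transcendental, whichever nodes are measured.
\item Let all nodes be measured. Let $G$ be bidirectional and connected, with no undirected cycle of length three or four. If $G$ is a tree with at most one node of degree greater than two, every edge is transcendental. Otherwise every edge is algebraic.
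\end{enumerate}
\end{thm}
\begin{proof}
1) At $(0,I)$, the differential of $\varphi$ is $\dot Q+\dot Q^*+\dot D$, which is injective.

For the other parts put $A=D^{-1/2}(I-Q)$. The spectrum of all nodes is $(A^*A)^{-1}$. Multiplying the rows of $A$ by unimodular constants describes the same pair $(Q,D)$.

2) A rotation of rows $i$ and $j$ preserves $A^*A$ and the zero pattern. It changes $Q_{ji}=-A_{ji}/A_{jj}$ to first order whenever $A_{ii}A_{jj}\ne A_{ij}A_{ji}$, which holds generically.

3) We compute $\ker d\varphi$ at a point where all permitted entries of $A$ are nonzero. Write $\dot A_{vu}=\alpha_{vu}A_{vu}$. If $u\ne w$ are neighbors of $v$, then $(A^*A)_{uw}=\bar A_{vu}A_{vw}$, so $\bar\alpha_{vu}+\alpha_{vw}=0$. After removing the phase of each row, $\alpha_{vu}=t_{vu}$ is therefore real for $u\ne v$. Moreover $t_{vu}=0$ if $\deg v>2$, and $t_{vu}=-t_{vw}$ if $v$ has exactly the two neighbors $u,w$. With $x_v=\alpha_{vv}$, the remaining equations are
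\begin{align*}
(\bar x_u+t_{uv})\bar A_{uu}A_{uv}+(x_v+t_{vu})\bar A_{vu}A_{vv}&=0&&\text{for each link }\{u,v\},\\
|A_{vv}|^2\re x_v+\textstyle\sum_{u\ne v}|A_{uv}|^2t_{uv}&=0&&\text{for each node }v.
\end{align*}
Take $A_{vv}=1$ and $A_{uv}=\eps a_{uv}$, divide the first equations by $\eps$, and let $\eps\to0$. In the limit system each $x_v$ is imaginary, and $\xi_{vu}=t_{vu}+x_v$ satisfies
\[
\bar a_{vu}\,\xi_{vu}=-a_{uv}\,\bar\xi_{uv}.
\]
The modulus $|\xi_{vu}|$ depends only on $v$. So a solution that vanishes at one node vanishes everywhere.

If $G$ has an undirected cycle, choose the moduli of the $a_{uv}$ so that the product of $|a_{uv}/a_{vu}|$ around it is not one. If $G$ has two nodes of degree greater than two, take two such nodes joined by a path whose internal nodes have degree two. The values of $\xi$ at both ends must be imaginary, and a suitable phase of one $a_{uv}$ makes this impossible unless they vanish. In both cases the limit system has only the zero solution. Thus $d\varphi$ is injective for small $\eps\ne0$, and every edge is algebraic.

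Otherwise $G$ is a tree with $r\in\{0,1\}$ nodes of degree greater than two. There are $3n-r$ real unknowns and $3n-2$ real equations, so the kernel always has dimension at least $2-r$. A solution of the limit system is determined by $\xi$ at a leaf if $r=0$, and by the imaginary $\xi$ at the branching node if $r=1$. Its kernel therefore has dimension exactly $2-r$. Hence, for small $\eps\ne0$, $d\varphi$ has its generic rank and its kernel is close to the limit kernel. Finally $\dot Q_{vu}=(t_{vu}-x_v)Q_{vu}$, and a nonzero limit solution has $t_{vu}-x_v=\bar\xi_{vu}\ne0$ on every edge. So every edge is transcendental.
\end{proof}

Part 2) includes the complete graph, which models reconstruction with no knowledge of the topology. Part 3) includes all bidirectional chains and radial networks.

\subsection{The sharp law when all nodes are measured}

Assume now that all nodes are measured, that $Q^\circ$ is strictly causal, and that $\beta<\infty$. Let $\cM^s_\gamma$ be the set of strictly causal members of $\cM_\gamma$. For an edge $i\to j$ and $b>0$, define the largest affected bandwidth
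\[
w_\gamma(b)=\sup_{Q\in\cM^s_\gamma}\big|\{\zeta\in\T:\ |Q_{ji}(\zeta)-Q^\circ_{ji}(\zeta)|>b\}\big|.
\]
Give a Lipschitz path $(Q(\tau),D(\tau))$ in a fiber the length
\begin{equation}\label{eq:len}
\int\big\|\off\big(D^{-1/2}\dot Q\,(I-Q)^{-1}D^{1/2}\big)\big\|\,d\tau .
\end{equation}
Here complex points are allowed at every frequency, including $\pm1$. Let $\Delta=\Delta(b,\beta)$ be the infimum of \eqref{eq:len} over all $\zeta\in\T$ and all paths in $\cF(\zeta)$ from the nominal point to a point with $|Q_{ji}-Q^\circ_{ji}(\zeta)|>b$. It is $\infty$ if there is no such path. Put
\[
\Delta^-=\lim_{t\downarrow0}\Delta(b-t,\beta+t)\le\Delta.
\]
By monotonicity, $\Delta^-=\Delta$ at all but countably many points of each line $b+\beta=\text{const}$.

\begin{thm}[Bandwidth law]\label{thm:law}
Under these assumptions there is a constant $C$ such that, for $\gamma\le1/2$ and $Q\in\cM_\gamma^s$:
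\begin{enumerate}
\item $\|Q-Q^\circ\|_{L^2}\le C\gamma$;
\item $\|Q-Q^\circ\|_{L^\infty}\le C(N+1)\gamma$ if all entries of $Q$ have order at most $N$.
\end{enumerate}
Moreover,
\begin{equation}\label{eq:law}
-\pi\Delta\le\liminf_{\gamma\to0}\gamma\log w_\gamma(b)\le\limsup_{\gamma\to0}\gamma\log w_\gamma(b)\le-\pi\Delta^- ,
\end{equation}
and if $\Delta^-=\infty$, then $w_\gamma(b)=0$ for all small $\gamma$.
\end{thm}
\begin{proof}
The proof is given in the Appendix.
\end{proof}

By part 2), the order $O(1/\gamma)$ in Corollary~\ref{cor:fiber} cannot be improved. The theorem also gives a criterion with no genericity assumption and no exceptional frequencies.

\begin{cor}\label{cor:iff}
Let all nodes be measured, and let $Q^\circ$ be strictly causal. The following are equivalent.
\begin{enumerate}
\item For every finite $\beta$ exceeding the gains of $Q^\circ$, $\sup_{Q\in\cM^s_\gamma}\|Q_{ji}-Q^\circ_{ji}\|_{L^\infty}\to0$ as $\gamma\to0$.
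\item For every $\zeta\in\T$, $Q_{ji}$ is constant on the component of the nominal point in the fiber $\cF(\zeta)$ taken with $\beta=\infty$.
\end{enumerate}
\end{cor}
\begin{proof}
Under 2), $\Delta^-=\infty$ for all $b$ and $\beta$. For small $\gamma$, the open set where the error exceeds $b$ then has measure zero, so it is empty. If 2) fails, some Lipschitz path in a fiber moves $Q_{ji}$. Its gains are bounded, so $\Delta<\infty$ for some $b$ and $\beta$. Then $w_\gamma(b)>0$ for all small $\gamma$.
\end{proof}

\begin{example}[An explicit rate]
For the nominal model of Example~\ref{ex:white}, the fiber is $Q_{21}=q$, $Q_{12}=-\bar q$, and the length element is $|dq|/(1+|q|^2)$. For $b<\beta<\infty$ this gives
\[
w_\gamma(b)=\exp\Big(-\frac{\pi\arctan b+o(1)}{\gamma}\Big).
\]
\end{example}

\begin{example}[Longer loops are robust]
Let $G$ be a directed cycle of length $n\ge3$, with all nodes measured. Put $\Pi=\Phi(\zeta)^{-1}$ and $x_k=1/D_{kk}$. On the fiber, with indices modulo $n$,
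\[
Q_{k+1,k}=-\Pi_{k+1,k}/x_{k+1},\qquad x_k=\Pi_{kk}-|\Pi_{k+1,k}|^2/x_{k+1}.
\]
So $x_1$ is a fixed point of a composition of nondecreasing concave maps. On the interval where all intermediate values are positive, this composition is constant or strictly concave. Hence the fiber has at most two points. By Corollary~\ref{cor:iff}, every strictly causal LDIM on this graph is robust in the uniform norm. In contrast, Example~\ref{ex:loop} shows that no two-node loop is.
\end{example}

\section{Conclusion}

Once a graph is allowed to omit weak confounders, causality restricts the response at a given frequency only by selecting components of a static solution set. For generic networks, robust identification of a frequency response therefore requires a polynomial equation of the kind found in \cite{MS}. For fully measured, strictly causal networks with bounded gains, identification through causality remains accurate in the mean square, and Theorem~\ref{thm:law} gives the bandwidth on which it can fail.

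Some questions are not settled here. With hidden nodes, we do not determine in general which components besides the nominal one are selected, nor the sharp bandwidth. The rank test has been turned into a graphical criterion only for the classes in Theorem~\ref{thm:graphs}.

\begin{thebibliography}{99}
\bibitem{GLS} I. Gustavsson, L. Ljung and T. S\"oderstr\"om, ``Identification of processes in closed loop: identifiability and accuracy aspects,'' \emph{Automatica}, vol. 13, 1977.
\bibitem{AG} B. D. O. Anderson and M. Gevers, ``Identifiability of linear stochastic systems operating under linear feedback,'' \emph{Automatica}, vol. 18, 1982.
\bibitem{Gra} C. W. J. Granger, ``Investigating causal relations by econometric models and cross-spectral methods,'' \emph{Econometrica}, vol. 37, 1969.
\bibitem{VDHB} P. M. J. Van den Hof, A. Dankers, P. S. C. Heuberger and X. Bombois, ``Identification of dynamic models in complex networks with prediction error methods,'' \emph{Automatica}, vol. 49, 2013.
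\bibitem{HYG} D. Hayden, Y. Yuan and J. Gon\c{c}alves, ``Network identifiability from intrinsic noise,'' \emph{IEEE Trans. Automat. Control}, vol. 62, 2017.
\bibitem{MS} D. Materassi and M. V. Salapaka, ``Signal selection for estimation and identification in networks of dynamic systems: a graphical model approach,'' arXiv:1905.12132, 2019.
\bibitem{RWGR} N.-D. Reiter, J. Wahl, A. Gerhardus and J. Runge, ``Causal inference on process graphs, Part II: causal structure and effect identification,'' arXiv:2406.17422, 2024.
\bibitem{FDD} R. Foygel, J. Draisma and M. Drton, ``Half-trek criterion for generic identifiability of linear structural equation models,'' \emph{Ann. Statist.}, vol. 40, 2012.
\bibitem{RV} K. R. Ramaswamy and P. M. J. Van den Hof, ``A local direct method for module identification in dynamic networks with correlated noise,'' arXiv:1908.00976, 2019.
\bibitem{Fis} F. M. Fisher, ``On the cost of approximate specification in simultaneous equation estimation,'' \emph{Econometrica}, vol. 29, 1961.
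\bibitem{CKCPB} C. Cinelli, D. Kumor, B. Chen, J. Pearl and E. Bareinboim, ``Sensitivity analysis of linear structural causal models,'' in \emph{Proc. ICML}, 2019.
\bibitem{FL} U. Forssell and L. Ljung, ``Closed-loop identification revisited,'' \emph{Automatica}, vol. 35, 1999.
\bibitem{Sim} C. A. Sims, ``The role of approximate prior restrictions in distributed lag estimation,'' \emph{J. Amer. Statist. Assoc.}, vol. 67, 1972.
\bibitem{And} B. D. O. Anderson, ``Continuity of the spectral factorization operation,'' \emph{Mat. Apl. Comput.}, vol. 4, 1985.
\bibitem{JP} B. Jacob and J. R. Partington, ``On the boundedness and continuity of the spectral factorization mapping,'' \emph{SIAM J. Control Optim.}, vol. 40, 2001.
\bibitem{AGr} B. D. O. Anderson and M. Green, ``Hilbert transform and gain/phase error bounds for rational functions,'' \emph{IEEE Trans. Circuits Syst.}, vol. 35, 1988.
\bibitem{Bod} H. W. Bode, \emph{Network Analysis and Feedback Amplifier Design}. Van Nostrand, 1945.
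\bibitem{Rud} W. Rudin, ``Boundary values of continuous analytic functions,'' \emph{Proc. Amer. Math. Soc.}, vol. 7, 1956.
\bibitem{Glo} J. Globevnik, ``The range of vector-valued analytic functions,'' \emph{Ark. Mat.}, vol. 14, 1976.
\bibitem{Zyg} A. Zygmund, \emph{Trigonometric Series}, 2nd ed., vol. I. Cambridge Univ. Press, 1959.
\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy, \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{BD} S. Boyd and J. Doyle, ``Comparison of peak and RMS gains for discrete-time systems,'' \emph{Systems Control Lett.}, vol. 9, 1987.
\bibitem{ADDOW} C. Am\'endola, P. Dettling, M. Drton, F. Onori and J. Wu, ``Structure learning for cyclic linear causal models,'' in \emph{Proc. UAI}, 2020.
\end{thebibliography}

\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:law}}

\noindent\emph{Step 1: normalization, and parts 1) and 2).}
Let $Q\in\cM^s_\gamma$, so that $\Omega=(I-Q)\Phi(I-Q)^*$. Let $h_k$ be the causal and causally invertible factor of $\Omega_{kk}$ with $h_k(\infty)>0$. Put
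\[
A=\diag(h_1,\dots,h_n)^{-1}(I-Q).
\]
Define $A^\circ$ in the same way, so that $A^\circ\Phi A^{\circ*}=I$. The matrix $M=A(A^\circ)^{-1}$ is causal with a causal inverse, and $M(\infty)$ is positive diagonal. On $\T$,
\begin{equation}\label{eq:M}
MM^*=I+X,\qquad\diag X=0,\qquad\|X\|<\gamma .
\end{equation}
Thus $M-(M^{-1})^*=X(M^{-1})^*$ has norm at most $2\gamma$. Its constant term is $M(\infty)-M(\infty)^{-1}$, so $\|M(\infty)-I\|\le2\gamma$. Its coefficients at $z^{-k}$, $k\ge1$, are those of $M$. Parseval's identity gives
\begin{equation}\label{eq:L2}
\|M-I\|_{L^2}=O(\gamma).
\end{equation}
If the entries of $Q$ have order at most $N$, those of $M$ have order $O(N+1)$. Lemma~\ref{lem:hankel} then gives $\|M-I\|_{L^\infty}=O((N+1)\gamma)$. Parts 1) and 2) follow from $|Q_{kl}|<\beta$ and the identity
\[
(Q_{kl}-Q^\circ_{kl})A^\circ_{kk}=Q_{kl}(A^\circ_{kk}-A_{kk})+A^\circ_{kl}-A_{kl}\qquad(k\ne l).
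\]

\medskip\noindent\emph{Step 2: fibers as sets of unitary matrices.}
Fix $\zeta$. Let $\cG$ be the set of unitary $U$ such that $B=UA^\circ(\zeta)$ satisfies $\off B\in\C^G$ and $|B_{kl}|\le\beta|B_{kk}|$ for $k\ne l$. Since $B$ is invertible, these conditions force $B_{kk}\ne0$. The formulas
\[
Q=I-(\diag B)^{-1}B,\qquad D_{kk}=|B_{kk}|^{-2}
\]
map $\cG$ onto the fiber with the non-strict gain bound, and send $I$ to the nominal point. Let $\cK\subset\cG$ be the subset where $|Q_{ji}-Q^\circ_{ji}(\zeta)|\ge b$. Both sets are compact and semialgebraic. Both are invariant under left multiplication by diagonal unitary matrices.

A path in the fiber lifts to $U=\Theta D^{-1/2}(I-Q)A^\circ(\zeta)^{-1}$, where $\Theta(\tau)$ is any Lipschitz diagonal unitary matrix. Differentiation shows that \eqref{eq:len} equals $\int\|\off(\dot UU^*)\|\,d\tau$. We use this as the length of any Lipschitz unitary path. It does not depend on $\Theta$.

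Call a path \emph{horizontal} if $\diag(\dot UU^*)=0$. Since $\dot UU^*$ is skew-Hermitian, every path can be made horizontal by a choice of $\Theta$, with the same starting point. Its length is then $\int\|\dot U\|\,d\tau$.

By definition, every path in $\cG$ from $I$ to $\cK$ has length at least $\Delta^-$. By \eqref{eq:M} we also have the following fact.
\begin{quote}
(F) Let $\gamma_\nu\to0$, $\zeta_\nu\to\zeta$ and $Q^\nu\in\cM^s_{\gamma_\nu}$. The matrices $M^\nu(\zeta_\nu)$ are bounded, and their limit points lie in $\cG$. They lie in $\cK$ if the error in $Q_{ji}^\nu$ exceeds $b$ at each $\zeta_\nu$.
\end{quote}

\medskip\noindent\emph{Step 3: the case $\Delta^-=\infty$.}
Suppose that $\gamma_\nu\to0$ and that the error in $Q^\nu_{ji}$ exceeds $b$ at $\zeta_\nu\to\zeta$. By \eqref{eq:L2}, there are $\zeta'_\nu\to\zeta$ with $M^\nu(\zeta'_\nu)\to I$. The images under $M^\nu$ of the short arcs from $\zeta_\nu'$ to $\zeta_\nu$ are connected, compact and uniformly bounded. A subsequence converges in the Hausdorff metric. By (F), the limit is a connected subset of $\cG$ that contains $I$ and meets $\cK$. Since $\cG$ is semialgebraic, a Lipschitz path in $\cG$ joins $I$ to $\cK$. Hence $\Delta^-<\infty$. This proves the last assertion of the theorem.

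\medskip\noindent\emph{Step 4: a polynomial test function.}
The upper bound in \eqref{eq:law} is trivial if $\Delta^-=0$. Otherwise fix $\zeta$, a number $L\in(0,\Delta^-)$ and $\eps\in(0,L/3)$. Let $\mathcal N_r$ be the open $r$-neighborhood of $\cG$ in the unitary group. For $U\in\mathcal N_r$, let $f_0(U)$ be the smaller of $L$ and the infimum of the lengths of paths in $\mathcal N_r$ from $I$ to $U$.

For some $r>0$ we have $f_0=L$ on $\cK$. Otherwise, for every $r$ there is a horizontal $1$-Lipschitz path $[0,L]\to\mathcal N_r$ from $I$ to $\cK$. As $r\to0$, a subsequence converges uniformly, and its derivatives converge weakly. The limit is a horizontal $1$-Lipschitz path in $\cG$ from $I$ to $\cK$, contradicting $L<\Delta^-$.

Fix such an $r$. We have $f_0(I)=0$. For $U\in\mathcal N_r$ and small skew-Hermitian $H$, the path $e^{\tau H}U$ shows that
\[
|f_0(e^HU)-f_0(U)|\le\|\off H\|.
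\]
Extend $f_0$ by zero, and average $f_0(UV)$ over $V$ against a smooth density concentrated near $I$. The result is smooth. On $\mathcal N_{r/2}$ it is uniformly close to $f_0$ and satisfies the same inequality. Approximate it in $C^1$ by a real polynomial $f$ in the real and imaginary parts of the entries. We obtain
\begin{equation}\label{eq:f}
f(I)<\eps,\qquad f>L-\eps\text{ on }\cK,\qquad|df_U(HU)|\le(1+\eps)\|H\|,
\end{equation}
where the last inequality holds for $U\in\mathcal N_{r/2}$ and skew-Hermitian $H$ with zero diagonal. Since $U^*=U^{-1}$, the function $f$ is the restriction of a holomorphic function $F(M)$ that is a polynomial in the entries of $M$ and $M^{-1}$.

\medskip\noindent\emph{Step 5: the upper bound.}
For $Q\in\cM^s_\gamma$, the scalar function $g(z)=F(M(z))$ is causal. On $\T$, write $M=(I+X)^{1/2}U$ with $U$ unitary. As $F$ is holomorphic,
\[
g=f(U)-\tfrac{\mathrm i}{2}\,df_U(\mathrm iXU)+O(\gamma^2),
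\]
where $\mathrm i=\sqrt{-1}$. In particular, $\im g=O(\gamma)$ on $\T$. By (F), \eqref{eq:M} and \eqref{eq:f}, there is an open arc $J\ni\zeta$ with the following properties, for small $\gamma$ and all $Q\in\cM^s_\gamma$:
\begin{itemize}
\item $|\im g|\le(1+2\eps)\gamma/2$ on $J$;
\item $\re g>L-\eps$ at the points of $J$ where the error exceeds $b$.
\end{itemize}
Also $\re g(\infty)<\eps$ for small $\gamma$, because $M(\infty)=I+O(\gamma)$.

Up to sign, $\re g-\re g(\infty)$ is the conjugate function of $\im g$. Let $v$ equal $\im g$ on $J$ and zero elsewhere. Let $J'\ni\zeta$ be an open arc whose closure lies in $J$. The conjugate function of $\im g-v$ is $O(\gamma)$ on $J'$, because its kernel is bounded there. So $|\tilde v|>L-3\eps$ at the points of $J'$ where the error exceeds $b$. Apply \eqref{eq:zyg} with $\lambda=\pi/((1+3\eps)\gamma)$. These points have measure at most
\[
C_\eps\exp\Big(-\frac{\pi(L-3\eps)}{(1+3\eps)\gamma}\Big).
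\]
Finitely many arcs $J'$ cover $\T$. Letting $\gamma\to0$, then $\eps\to0$, and then $L\uparrow\Delta^-$ proves the upper bound.

\medskip\noindent\emph{Step 6: following a path at the fastest rate.}
For the lower bound, assume $\Delta<\infty$. Take a path of length $L$ that is admitted in the definition of $\Delta$, at some frequency $\zeta$. Lift it to a horizontal $1$-Lipschitz path $U:[0,L]\to\cG$ with $U(0)=I$, and put $H=\dot UU^*$. For small $\mu>0$, define
\[
\zeta'=\zeta e^{\mathrm i\mu^2},\quad s=1-\zeta'/z,\quad a(\tau)=\mu^5e^{-\tau/\mu},\quad
V(z)=I+\int_0^L\dot U(\tau)\,\frac{a(\tau)}{a(\tau)+s}\,d\tau .
\]
Let $\sigma=\sigma(z)$ be the point of $[0,L]$ nearest to the solution of $a(\tau)=|s|$, with $\sigma=L$ if $s=0$. Put
\[
\chi(\tau)=\frac{a(\tau)}{a(\tau)+s}-\mathbf 1_{\{\tau<\sigma\}}.
\]
By \eqref{eq:lag}, $|\chi(\tau)|\le e^{-|\tau-\sigma|/\mu}$. Also $\dot U(\tau)=H(\tau)U(\sigma)+O(|\tau-\sigma|)$. Therefore, uniformly on $\E$,
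\[
V=\big(I+Y+O(\mu^2)\big)U(\sigma),\qquad Y=\int_0^LH\chi\,d\tau=O(\mu).
\]
The matrix $Y+Y^*=2\mathrm i\int_0^LH\im\chi\,d\tau$ has zero diagonal. The substitution $a=a(\tau)$ gives
\[
\|Y+Y^*\|\le2\mu\int_0^\infty\Big|\im\frac1{a+s}\Big|\,da=2\mu|\arg s|\le\pi\mu ,
\]
with $\arg0=0$. Hence
\begin{equation}\label{eq:V}
V=U(\sigma)+O(\mu),\qquad\kappa(VV^*)\le\pi\mu+O(\mu^2).
\end{equation}
Where $|s|\ge\mu^3$, the definition of $V$ and \eqref{eq:lag} give $\|V-I\|\le\mu^3$.

\medskip\noindent\emph{Step 7: the lower bound.}
Define
\[
W=\frac{\zeta'}z(V-I)A^\circ(\zeta),\qquad A=A^\circ+W+W^\#,\qquad Q=I-(\diag A)^{-1}A .
\]
The matrices $\dot UA^\circ(\zeta)$ have off-diagonal part in $\C^G$, so $A$ does too. For small $\mu$ we have $|\zeta'-\bar\zeta'|\ge\mu^2$, so the region $|s|<\mu^3$ is disjoint from its conjugate. In that region, $z=\zeta+O(\mu^2)$ and $A=VA^\circ(\zeta)+O(\mu^2)$. The conjugate estimates hold in the conjugate region. Elsewhere $A=A^\circ+O(\mu^3)$.

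So every value of $A$ on $\E$ is within $O(\mu)$ of a value of $A^\circ$, of $U(\tau)A^\circ(\zeta)$, or of the conjugate of the latter. These values form a compact set of invertible matrices with nonzero diagonal entries and gains below $\beta$. Hence $Q$ is analytic on $\E$ with values in $\cD$. Moreover $Q(\infty)=0$, since $A(\infty)=A^\circ(\infty)$.

The noise spectrum $(I-Q)\Phi(I-Q)^*$ has the same coherence as $A\Phi A^*$. By \eqref{eq:V}, this is at most $\pi\mu+O(\mu^2)$. Fix $\eps>0$ and take $\mu=\gamma/(\pi(1+\eps))$. The coherence is then below $\gamma$ for small $\gamma$. On the arc $|s|\le a(L)$ we have $\sigma=L$, so the error in $Q_{ji}$ exceeds $b$ there.

Finally, replace the integral defining $V$ by a sum $\sum_k(U(\tau_k)-U(\tau_{k-1}))\,a(\tau_k)/(a(\tau_k)+s)$ over a fine partition. For fixed $\mu$, these sums converge uniformly on $\E$ and preserve the zero pattern. This makes $Q$ real-rational and keeps all the strict inequalities. Thus $Q\in\cM^s_\gamma$, and
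\[
w_\gamma(b)\ge\frac{a(L)}{\pi}=\frac{\mu^5}{\pi}\exp\Big(-\frac{\pi(1+\eps)L}{\gamma}\Big).
\]
Letting $\gamma\to0$, then $\eps\to0$, and taking the infimum over paths proves the lower bound in \eqref{eq:law}. \qed

\end{document}
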